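# Moment-free selection of fixed effects in linear mixed-effects models: a cluster-size threshold for separation from the random effects

Claude

*Autonomous unpublished manuscript*

**Abstract** Once the random effects have been projected out of each cluster, fixed effects can be selected by least squares if the errors have a finite variance. We study skewed and heavy-tailed errors. There are $n$ clusters of fixed size $l$, $p$ candidate fixed effects, and $q$ random effects, one of them an intercept. For every $l>q$ and errors that are stationary within clusters, we construct a convex loss with an exactly unbiased score. For fixed $p$, i.i.d. clusters and a nonsingular design, it yields the oracle property with no moment or symmetry condition on the errors or the random effects. We then determine how accuracy depends on the size $B$ of the random effects. Let the errors be exchangeable within clusters, with tail index $\alpha<2$ and laws that may differ between clusters. Let the sparsity be fixed, the fixed-effects design bounded and well conditioned, and $L=\log(2p)$ small relative to $n$. For almost every random-effects design shared by the clusters, the minimax rate of estimation and selection is $(L/n)^{1/2}$ if $l\ge2q$. If $q<l<2q$, it is $\min\{B^{1-\alpha/2}(L/n)^{1/2},(L/n)^{1-1/\alpha}\}$ whenever this is below one. For almost every design, the same threshold decides whether ordinary linear regression admits a nontrivial exact distribution-free test that is invariant to the nuisance coefficients.

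**Keywords** Linear mixed-effects models · Fixed effects selection · Orthogonality · Heavy tails · Minimax rate · Exact tests

## 1 Introduction

Consider $n$ independent clusters that follow the linear mixed-effects model

$$y_i=x_i\beta_0+z_ib_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Here $y_i\in\mathbb R^l$, the designs $x_i$ and $z_i$ are $l\times p$ and $l\times q$, and $b_i$ is the vector of random effects. The first column of $z_i$ is the vector of ones, and $l>q$. The covariates in $x_i$ may be strongly related to those in $z_i$. The task is to find the nonzero components of $\beta_0$.

Likelihood and quasi-likelihood methods for this task, such as those of Fan and Li (2012) and Li et al. (2022), use normal or sub-Gaussian assumptions. Ahn et al. (2012) and Chen et al. (2026) work with moments instead. Wu et al. (2017) aimed to make the selection of one set of effects insensitive to the other. Following Wu and Zhu (2010), they multiply (1) by $Q_{i2}^\top$, where the columns of $Q_{i2}$ form an orthonormal basis of the orthogonal complement $V_i$ of the columns of $z_i$; see also Chamberlain (1992). Penalized least squares on $Q_{i2}^\top y_i$ then has the oracle property however large the $b_i$ are. This step needs a finite error variance, and their theorems assume four moments.

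It is natural to ask whether this separation survives when the moments are dropped. The obstacle is skewness. For $w\in V_i$, the contrast $w^\top\varepsilon_i$ need not be symmetric or have median zero, even for i.i.d. errors. Least absolute deviations, or Huber regression with a fixed threshold, can therefore be inconsistent. Letting the threshold grow, as in Sun et al. (2020), gives the rate $(\log p/n)^{1-1/\alpha}$ for errors with tail index $\alpha\in(1,2)$. This is the rate for estimating a mean (Devroye et al. 2016), and it gives nothing when $\alpha\le1$.

Two lines of work avoid moments. For models whose only cluster effect is an intercept, Manski (1987), Honoré (1992) and Honoré and Kyriazidou (2000) exploit exchangeability or stationarity of the errors. The last paper uses moment conditions that compare two identically distributed residuals. For linear regression with exchangeable errors, Lei and Bickel (2021) build exact tests from shifted linear statistics with equal loadings on the nuisance covariates. Their test needs the number of covariates to be a small fraction of the sample size, and the test of Wen et al. (2025) needs that fraction to be below one half. In (1) the fraction is $q/l$. Halkiewicz (2026) obtains exact inference from contrasts that annihilate the nuisance effects, under symmetric errors.

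Our estimator combines the ideas of Honoré and Kyriazidou and of Lei and Bickel. Our lower bound rests on a geometric property of $V_i$ that we have not seen used before. The results are as follows.

- For every $l>q$ and stationary errors, there is a convex loss with an exactly unbiased score. Under the usual design conditions it has the oracle property, with no moments for $\varepsilon_i$ or $b_i$ (Theorem 1). It also handles exponentially many sparse fixed effects (Theorem 2).
- For exchangeable errors with tail index $\alpha<2$, fixed sparsity and almost every common $z_i$, we find the minimax rate. The root-$n$ rate is attainable uniformly in the random effects if and only if $l\ge2q$. For smaller clusters, random effects of size $B$ cost a factor $B^{1-\alpha/2}$, until the rate of a mean is reached (Theorem 3 and Corollary 1). The lower bound lets the error law vary between clusters.
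- In the same setting, if $l<2q$ and $\alpha\le1$, the orthogonalized data need not identify $\beta_0$, although the original data determine it at the root-$n$ rate (Theorems 1 and 3).
- In linear regression with i.i.d. errors and almost every design, nontrivial exact tests that are invariant to $q$ nuisance coefficients exist if and only if there are at least $2q$ observations (Theorem 4).

Section 2 develops the estimators and Sect. 3 proves their optimality. Section 4 gives an example and Sect. 5 discusses the limits of the results. The conditions and proofs are in the Appendix. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms.

## 2 Methodology development

### 2.1 An exactly unbiased convex loss

Let $w$ be a unit vector in $V_i$. Its entries sum to zero because $z_i$ contains the intercept. Put $\eta_0=0$ and

$$\eta_j=w_1+\dots+w_j,\qquad \eta'_j=\eta_{j-1},\qquad j=1,\dots,l .$$

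Then $\eta-\eta'=w$ and $\eta_l=0$, so that

$$\eta^\top\varepsilon_i=\sum_{j<l}\eta_j\varepsilon_{ij},\qquad \eta'^\top\varepsilon_i=\sum_{j<l}\eta_j\varepsilon_{i,j+1}. \tag{2}$$

These two sums have the same distribution when the errors are stationary. Define the orthogonalized residual and an *anchor* by

$$d_{iw}(\beta)=w^\top(y_i-x_i\beta),\qquad m_{iw}=\tfrac12(\eta+\eta')^\top y_i. \tag{3}$$

With $c_{iw}=\frac12(\eta+\eta')^\top(x_i\beta_0+z_ib_i)$, we have

$$m_{iw}+\tfrac12d_{iw}(\beta_0)=c_{iw}+\eta^\top\varepsilon_i,\qquad m_{iw}-\tfrac12d_{iw}(\beta_0)=c_{iw}+\eta'^\top\varepsilon_i. \tag{4}$$

The random effects are still present in (4), but they shift both quantities by the same amount.

Fix $\tau>0$, let $G(u)=\tau(\tau^2+u^2)^{1/2}$, and write $g=G'$. Then $|g|<\tau$ and $0<g'\le1$. Let $\mathcal W_i$ be the set of columns of $Q_{i2}$, and define the convex loss

$$S(\beta)=\frac1n\sum_{i=1}^n\sum_{w\in\mathcal W_i}\Big\{G\big(m_{iw}+\tfrac12d_{iw}(\beta)\big)+G\big(m_{iw}-\tfrac12d_{iw}(\beta)\big)\Big\}. \tag{5}$$

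Its gradient is $-(2n)^{-1}\sum_i\sum_w\psi_{iw}(\beta)\,x_i^\top w$, where

$$\psi_{iw}=g(m_{iw}+\tfrac12d_{iw})-g(m_{iw}-\tfrac12d_{iw}),\qquad |\psi_{iw}|\le\min(|d_{iw}|,2\tau). \tag{6}$$

By (2) and (4), stationarity gives

$$E\{\psi_{iw}(\beta_0)\mid x_i,z_i,b_i\}=0 \tag{7}$$

for every $\tau$. The errors may be skewed, serially dependent and arbitrarily heavy-tailed.

Let $p_\lambda$ be the SCAD penalty of Fan and Li (2001), and let $\mathcal A$ be the support of $\beta_0$.

**Theorem 1** *Let $p$ and $\tau$ be fixed, and let $(x_i,z_i,b_i,\varepsilon_i)$ be i.i.d. and satisfy (C1). Suppose that the entries of $x_i$ have finite second moments and that $E(x_i^\top Q_{i2}Q_{i2}^\top x_i)$ is nonsingular. Put $H=E\nabla^2S(\beta_0)$ and $\Xi=n\operatorname{Cov}\nabla S(\beta_0)$. Then $H$ is positive definite and the following hold.*

*(a) The minimizer $\hat\beta$ of $S$ satisfies $\sqrt n(\hat\beta-\beta_0)\to\mathcal N(0,H^{-1}\Xi H^{-1})$ in law.*

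*(b) If $\lambda\to0$ and $\sqrt n\lambda\to\infty$, then with probability tending to one $S(\beta)+\sum_jp_\lambda(|\beta_j|)$ has a local minimizer $\tilde\beta$ with support $\mathcal A$, and*

$$\sqrt n(\tilde\beta-\beta_0)_{\mathcal A}\to\mathcal N\big(0,H_{\mathcal{AA}}^{-1}\Xi_{\mathcal{AA}}H_{\mathcal{AA}}^{-1}\big)\quad\text{in law.}$$

Thus the oracle property holds for the same cluster sizes as in Wu et al. (2017), without moment conditions on the errors. However, $H$ now depends on the random effects, and it becomes small when they are large. The rest of the paper asks whether this dependence can be avoided.

### 2.2 Selection among many fixed effects

We now take the designs to be nonrandom and let $\beta_0$ have at most $s$ nonzero entries. Condition (C2) is a restricted eigenvalue condition for the bounded design. Condition (C3) states that $P(|\varepsilon_{ij}|>t)\le t^{-\alpha}$ for some $\alpha\in(0,2)$. Condition (C4) states that $|x_i\beta_0+z_ib_i|_\infty\le B$ with probability at least $3/4$.

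Larger clusters contain special contrasts. Choose $q$ disjoint pairs of indices, and call $w$ *paired* if it takes opposite values on the two members of each pair and vanishes elsewhere. These vectors form a $q$-dimensional space orthogonal to the intercept. Only $q-1$ further constraints are needed to place $w$ in $V_i$. Hence $V_i$ contains nonzero paired contrasts whenever $l\ge2q$. Swapping the members of every pair changes the sign of $w^\top\varepsilon_i$, so this variable is symmetric if the errors are exchangeable. This is the two-element case of the construction of Lei and Bickel (2021).

Let $L\ge\log(2p)$. We use three versions of (5), each with its own scale $T$.

- **(A)** Assume (C4) with $B\le(n/L)^{1/\alpha}$. Use the loss of Sect. 2.1 and put $T=B$.
- **(H)** Assume $\alpha>1$. Use the columns of $Q_{i2}$, replace every $m_{iw}$ by zero, and put $T=(n/L)^{1/\alpha}$. This is Huber-type regression on the orthogonalized data, as in Sun et al. (2020).
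- **(P)** Assume $l\ge2q$ and exchangeable errors. For each choice of $q$ pairs, put into $\mathcal W_i$ an orthonormal basis of the paired contrasts in $V_i$. Replace every $m_{iw}$ by zero and put $T=1$.

**Theorem 2** *Assume (C1)–(C3) and consider any of the versions (A), (H) and (P). Put $r=T^{1-\alpha/2}(L/n)^{1/2}$. There are positive constants $c,C_0,C_1,C_2$, depending only on $l$, $\alpha$ and the constant $\kappa$ in (C2), with the following property. If $s^2L\le cn$, $\tau=C_0T$ and $\lambda=C_1r$, then with probability at least $1-2e^{-4L}$ every minimizer $\hat\beta$ of $S(\beta)+\lambda|\beta|_1$ satisfies*

$$|\hat\beta-\beta_0|\le C_2\sqrt s\,r .$$

*On the same event, $\{j:|\hat\beta_j|>C_2\sqrt s\,r\}=\mathcal A$ provided that $\min_{j\in\mathcal A}|\beta_{0j}|>2C_2\sqrt s\,r$.*

Versions (H) and (P) do not involve the random effects at all. Of the two, only (P) has the root-$n$ rate.

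## 3 Optimality and the threshold $l=2q$

### 3.1 Minimax rates

Suppose now that all clusters share one design $z_i=z$, with complement $V$ and basis $Q_2$. For a permutation $\pi$, let $\pi v$ be the vector $v$ with permuted entries. We call $z$ *rigid* if the following two conditions hold.

- (R1) If $v\in V$ and $\pi v\in V$, then $\pi v=v$.
- (R2) If $v,w\in V$, $v\ne0$, and $\sum_{j:v_j=t}w_j=0$ for every real $t$, then $w=0$.

A nonzero paired contrast violates (R1). Below, "almost every $z$" refers to Lebesgue measure on the last $q-1$ columns.

**Lemma 1** *(a) If $q<l<2q$, almost every $z$ is rigid. (b) If $l\ge2q$, then for almost every $z$ the paired contrasts in $V$ span $V$.*

Call an error vector *conditionally i.i.d.* if its entries are i.i.d. given a random, cluster-specific distribution. Such a vector is exchangeable. From now on $L=\log(2p)$. Define

$$r_n=\min\big\{B^{1-\alpha/2}(L/n)^{1/2},\ (L/n)^{1-1/\alpha}\big\}. \tag{8}$$

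**Theorem 3** *Let $z$ be rigid, let the $x_i$ be any matrices with entries in $[-1,1]$, and let $0<\alpha<2$, $B\ge1$ and $L\le n$. There is $c>0$, depending only on $z$ and $\alpha$, for which the following hold.*

*(a) Put $a=c\min(1,r_n)$. There are $p+1$ models of the form (1), with $\beta_0=0,ae_1,\dots,ae_p$, such that every rule for deciding among them errs with probability at least $1/4$ in at least one of them. They satisfy (C1), (C3) and (C4), and their errors are conditionally i.i.d. The $b_i$ are i.i.d., independent of the errors, and have the same centred law with finite variance in all $p+1$ models.*

*(b) Let $\alpha\le1$. For every $\beta_0$ with $|\beta_0|_1\le c$, one can choose conditionally i.i.d. errors satisfying (C3) in such a way that the joint law of $Q_2^\top y_1,\dots,Q_2^\top y_n$ does not depend on $\beta_0$.*

The idea of the proof is as follows. Exchangeability requires the characteristic function of $\varepsilon_i$ to be a symmetric function. For rigid $z$, the restriction of a symmetric function to $V$ is unconstrained away from the origin. A shift of the orthogonalized data can therefore be imitated by a change of the error law, at the price of heavy tails. Random effects of size $B$ hide this change in the remaining directions, up to scale $B$.

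Part (b) shows that orthogonalization can discard all the information about $\beta_0$. When $x_i\equiv x$ and $Q_2^\top x$ has full column rank, the clusters in (b) can be taken i.i.d., and Theorem 1 recovers $\beta_0$ at the root-$n$ rate from the original data.

**Corollary 1** *Fix $l>q$, $s\ge1$, $\alpha\in(0,2)$ and $\kappa>0$. For almost every $z$ there are constants $c,C>0$, not depending on $n$, $p$ or $B$, with the following property. Let $L\le cn$, and let the $x_i$ satisfy (C2) for the columns of $Q_2$. Consider all models with $s$-sparse $\beta_0$ and exchangeable errors that satisfy (C1), (C3) and (C4). Put*

$$r_n^*=\begin{cases}(L/n)^{1/2},&l\ge2q,\\ r_n,&q<l<2q.\end{cases}$$

*(a) If $r_n^*<1$, there is an estimator with error at most $Cr_n^*$ with probability at least $7/8$ in every model. It selects $\mathcal A$ with the same probability, after thresholding, if all nonzero coefficients exceed $2Cr_n^*$ in absolute value.*

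*(b) Every estimator has error at least $c\min(1,r_n^*)$ with probability at least $1/4$ in some model. Every selection rule fails with probability at least $1/4$ in some model whose nonzero coefficients are at least $c\min(1,r_n^*)$.*

For $l\ge2q$ the rate depends neither on the tails nor on the random effects. For $q<l<2q$ it deteriorates as $B$ grows. If $B$ is unrestricted, the rate is that of a mean when $\alpha>1$, and uniformly consistent estimation is impossible when $\alpha\le1$.

### 3.2 Exact tests

The threshold also appears in ordinary regression. Take $n=p=1$, so that $y=x\beta+zb+\varepsilon$ has $l$ observations and $q$ nonrandom nuisance coefficients. Let the errors be i.i.d. with an unknown density. A test $\varphi:\mathbb R^l\to[0,1]$ is *exact* at level $\gamma\in(0,1/2]$ if $E\varphi=\gamma$ under $\beta=0$ for every $b$ and every density. It is *invariant* if $\varphi(y+zb)=\varphi(y)$ for all $y$ and $b$.

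**Theorem 4** *(a) If $z$ is rigid, every exact invariant test equals $\gamma$ almost everywhere, and so has power $\gamma$ against every alternative. This holds for almost every $z$ when $q<l<2q$.*

*(b) If $l\ge2q$, there is an exact invariant test that is not almost everywhere constant.*

*(c) If $l>q$ and $x$ is not in the column space of $z$, there is an exact test whose power exceeds $\gamma$ for every $\beta>0$, every $b$ and every density.*

So the requirement of at least two observations per covariate cannot be removed from exact invariant tests for generic designs. It disappears if invariance is given up. The theorem does not concern conservative tests.

## 4 An example

Suppose each subject is seen at times $t=-1,0,1$ and has a random intercept and a random slope. The fixed effect is the curvature, with covariate $t^2$. Here $l=3$, $q=2$, and $V$ is spanned by $(1,-2,1)^\top$. No permutation turns this vector into its negative, and its middle entry forms a level set with nonzero sum. Hence $z$ is rigid.

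Orthogonalization retains only the second difference $y_{i1}-2y_{i2}+y_{i3}$. For $\alpha=1$, Theorem 3(b) shows that its law does not determine the curvature. The loss (5) instead compares the marginal laws of the two increments $y_{i1}-y_{i2}$ and $y_{i2}-y_{i3}$, each of which contains the random slope. For $\alpha=1$ and $B\le n$ it has error of order $(B/n)^{1/2}$, and Theorem 3(a) shows that this is optimal.

With four equally spaced visits, the paired contrast $(1,-1,-1,1)^\top$ removes both random effects and retains the curvature. For exchangeable errors, the error is then of order $n^{-1/2}$ for every $B$.

## 5 Discussion

With a finite error variance, $l>q$ suffices to select fixed effects free of the random effects. Under heavier tails, $l>q$ still suffices for root-$n$ selection. For exchangeable errors and generic common designs, however, freedom from the random effects at that rate requires $l\ge2q$.

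The results have several limits. The lower bound uses error laws that vary between clusters, and it makes no claim about errors that are i.i.d. across the whole sample. It also assumes a common $z$. If $z_i$ varies continuously, clusters with nearly paired contrasts may improve the rate. The constants depend on $l$, the factor $\sqrt s$ in Theorem 2 is not shown to be necessary, and the tuning in that theorem is not data-driven. As in Wu et al. (2017), a covariate lying in the column space of every $z_i$ is not covered. We have not treated the selection of the random effects themselves, and we report no simulations.

## 6 Appendix

We use the following conditions.

- **(C1)** The clusters are independent. Each $z_i$ has rank $q<l$ and first column equal to the vector of ones. Given $(x_i,z_i,b_i)$, the vectors $(\varepsilon_{i1},\dots,\varepsilon_{i,l-1})$ and $(\varepsilon_{i2},\dots,\varepsilon_{il})$ have the same distribution. Exchangeability, when assumed, is also conditional on $(x_i,z_i,b_i)$.
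- **(C2)** The designs are nonrandom, the entries of $x_i$ lie in $[-1,1]$, and $\beta_0$ has at most $s$ nonzero entries, where $s\ge1$. For some $\kappa>0$,
$$n^{-1}\sum_i\sum_{w\in\mathcal W_i}(w^\top x_i\Delta)^2\ge\kappa|\Delta|^2\quad\text{whenever }|\Delta|_1\le4\sqrt s\,|\Delta| .$$
- **(C3)** For some $\alpha\in(0,2)$, $P(|\varepsilon_{ij}|>t)\le t^{-\alpha}$ for all $i$, $j$ and $t>0$.
- **(C4)** For some $B\ge1$, $P(|x_i\beta_0+z_ib_i|_\infty\le B)\ge3/4$ for all $i$.

The letters $c$ and $C$ denote positive constants that may change between occurrences. They do not depend on $n$, $p$, $s$, $B$ or $T$.

*Proof of Theorem 1* By (6) and (7), $\nabla S(\beta_0)$ is an average of i.i.d. centred square-integrable vectors. The Hessian is

$$\nabla^2S(\beta)=\frac1{4n}\sum_i\sum_w\big\{g'(m_{iw}+\tfrac12d_{iw})+g'(m_{iw}-\tfrac12d_{iw})\big\}\,x_i^\top ww^\top x_i. \tag{9}$$

Since $g'>0$, the equality $\Delta^\top H\Delta=0$ forces $Q_{i2}^\top x_i\Delta=0$ almost surely, and hence $\Delta=0$. The summands in (9) are continuous in $\beta$ and have an integrable envelope. Thus $\nabla^2S\to H$ in probability, uniformly on shrinking neighbourhoods of $\beta_0$. It follows that, uniformly for bounded $u$,

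$$n\{S(\beta_0+u/\sqrt n)-S(\beta_0)\}=\sqrt n\,u^\top\nabla S(\beta_0)+\tfrac12u^\top Hu+o_p(1).$$

By convexity, $\sqrt n(\hat\beta-\beta_0)=-\sqrt nH^{-1}\nabla S(\beta_0)+o_p(1)$. The central limit theorem gives (a).

For (b), let $\tilde\beta$ minimize $S$ among vectors supported on $\mathcal A$. The same argument gives its limit law, and $\nabla S(\tilde\beta)=O_p(n^{-1/2})$. With probability tending to one, the penalty is therefore locally constant in the coordinates in $\mathcal A$, and $|\nabla S(\tilde\beta)|_\infty<\lambda$. Near $\tilde\beta$ the penalty equals $\lambda|\beta_j|$ in the other coordinates. Since $\nabla_{\mathcal A}S(\tilde\beta)=0$ and $S$ is convex, $\tilde\beta$ is a local minimizer. □

*Proof of Theorem 2* We use the restricted convexity argument of Negahban et al. (2012). The size of $\mathcal W_i$ is bounded in terms of $l$. In all three versions, $1\le T\le(n/L)^{1/\alpha}$. Put $t_0=(4l)^{1/\alpha}$ and $C_0=2l^{3/2}(1+t_0)$.

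*Step 1: the score.* Since $d_{iw}(\beta_0)=w^\top\varepsilon_i$, (6) and (C3) give $|\psi_{iw}(\beta_0)|\le CT$ and $E\psi_{iw}(\beta_0)^2\le CT^{2-\alpha}$. The mean of $\psi_{iw}(\beta_0)$ is zero in (A) by (7), and in (P) by symmetry. In (H) we have $E(w^\top\varepsilon_i)=0$ by (C1). Also $|g(u)-u|\le\min(|u|,|u|^3/\tau^2)$. So the mean is at most $CT^{1-\alpha}=Cr$ in absolute value.

Bernstein's inequality and a union bound over the $p$ coordinates give, with probability at least $1-e^{-4L}$,

$$|\nabla S(\beta_0)|_\infty\le C(r+TL/n)\le Cr .$$

Choose $C_1$ so that the last bound is at most $\lambda/2$.

*Step 2: the curvature.* Call cluster $i$ good if $|\varepsilon_i|_\infty\le t_0$ and, in version (A), also $|x_i\beta_0+z_ib_i|_\infty\le B$. Clusters are good independently, each with probability at least $1/2$. We have $|\eta|_1,|\eta'|_1\le l^{3/2}$. Hence, in a good cluster, both arguments of $g'$ in (9) lie in $[-\tau/2,\tau/2]$ at $\beta=\beta_0$.

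By Hoeffding's inequality, with probability at least $1-e^{-4L}$, every entry of $n^{-1}\sum_{i\text{ good}}\sum_wx_i^\top ww^\top x_i$ is within $C(L/n)^{1/2}$ of its mean. For $\Delta$ in the cone of (C2) and small $c$, the quadratic form of this matrix is then at least

$$\{\kappa/2-16Cs(L/n)^{1/2}\}|\Delta|^2\ge\kappa|\Delta|^2/4 .$$

Put $R=73\sqrt s\,\lambda/\kappa$. If in addition $|\Delta|\le R$, then $|w^\top x_i\Delta|\le4\sqrt{ls}\,R\le\tau$ for small $c$, because $sr\le Ts(L/n)^{1/2}$. Since $g'\ge2^{-3/2}$ on $[-\tau,\tau]$, (9) yields

$$S(\beta_0+\Delta)-S(\beta_0)-\Delta^\top\nabla S(\beta_0)\ge\kappa|\Delta|^2/48. \tag{10}$$

*Step 3: conclusion.* Let $\Delta$ be the point on the segment from $0$ to $\hat\beta-\beta_0$ with $|\Delta|=\min(R,|\hat\beta-\beta_0|)$. By convexity, the penalized loss at $\beta_0+\Delta$ is at most its value at $\beta_0$. By Step 1, the left side of (10), which is nonnegative, is therefore at most $\frac32\lambda|\Delta_{\mathcal A}|_1-\frac12\lambda|\Delta_{\mathcal A^c}|_1$. So $\Delta$ lies in the cone, and (10) gives $|\Delta|\le72\sqrt s\,\lambda/\kappa<R$. Hence $\Delta=\hat\beta-\beta_0$. The statement about thresholding follows at once. □

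*Proof of Lemma 1* (a) Let $\mathbf 1$ be the vector of ones. Requiring one given nonzero vector in $\mathbf 1^\perp$ to lie in $V$ imposes $q-1$ independent linear conditions on $z$. Two linearly independent vectors impose $2(q-1)$ conditions. Suppose the vectors range over a manifold of dimension smaller than the number of conditions. Then the admissible $z$ form the projection of a manifold of dimension below $l(q-1)$, which is a null set. There are finitely many permutations and partitions, and three cases to check.

- If $v$ and $\pi v$ are linearly independent, the unit vector $v\in\mathbf 1^\perp$ has $l-2<2(q-1)$ degrees of freedom.
- If they are dependent and $\pi v\ne v$, then $\pi v=-v$. This eigenspace of $\pi$ has dimension at most $\lfloor l/2\rfloor\le q-1$, so a unit vector in it has at most $q-2$ degrees of freedom.
- In (R2), fix the partition into the $k$ level sets of $v$. The unit vectors $v$ and $w$ are orthogonal, and they have $(k-2)+(l-k-1)<2(q-1)$ degrees of freedom.

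(b) Write the rows of $z$ as $(1,\zeta_j^\top)$, and let $u$ be orthogonal to all paired contrasts in $V$. Equivalently, for every choice of $q$ pairs there is a vector $\gamma$ with $u_j-u_k=\gamma^\top(\zeta_j-\zeta_k)$ on each pair. We show by induction on $q$ that $u$ lies in the column space $Z$ of $z$. This is clear for $q=1$.

Let $q\ge2$ and $k\in\{2,3\}$. After subtracting an element of $Z$, we may assume $u_1=u_k$. For every choice of pairs that includes $(1,k)$, the vector $\gamma$ is then orthogonal to $\zeta_1-\zeta_k$. So the other $l-2$ coordinates satisfy the hypothesis for $q-1$, with the $\zeta_j$ projected onto $(\zeta_1-\zeta_k)^\perp$. By induction and Fubini's theorem, for almost every $z$ these coordinates of $u$ agree with an affine function of the projections. That function takes the same value at $\zeta_1$ and $\zeta_k$. Hence the original $u$ equals $t_k(e_1+e_k)$ modulo $Z$, for some scalar $t_k$.

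It follows that $t_2(e_1+e_2)-t_3(e_1+e_3)\in Z$. The plane spanned by $e_1+e_2$ and $e_1+e_3$ does not contain $\mathbf 1$, and $l\ge q+2$. For almost every $z$ it therefore meets $Z$ only at zero. Thus $t_2=0$ and $u\in Z$. □

A function on $\mathbb R^l$ is called *symmetric* if it is unchanged by permutations of the coordinates.

**Lemma 2** *Let $z$ be rigid. There is a linear map $\mathcal E$ from smooth functions on $V\setminus\{0\}$ to smooth symmetric functions on $\mathbb R^l\setminus\{0\}$ such that $\mathcal EF=F$ on $V\setminus\{0\}$. It preserves positive homogeneity of any degree, and compact support away from the origin.*

*Proof* Let $\Phi(\xi)=(\sum_j\xi_j^k)_{k=1}^l$, and let $M$ be the unit sphere of $V$. Vectors with the same power sums are permutations of each other, so $\Phi$ is injective on $M$ by (R1). Suppose the derivative of $\Phi$ at $v\in M$ annihilates $w\in V$. Then $\sum_jv_j^{k}w_j=0$ for $k=0,\dots,l-1$. By the Vandermonde determinant, $w$ sums to zero on each level set of $v$, and $w=0$ by (R2).

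Thus $\Phi$ embeds the compact manifold $M$ in $\mathbb R^l$. A tubular neighbourhood $\mathcal U$ of $\Phi(M)$ carries a smooth map $\mathcal R:\mathcal U\to M$ with $\mathcal R(\Phi(v))=v$ on $M$. Take a smooth function $\varrho$ with compact support in $\mathcal U$ and equal to one on $\Phi(M)$. Put

$$\mathcal EF(\xi)=\varrho\big(\Phi(\xi/|\xi|)\big)\,F\big(|\xi|\,\mathcal R(\Phi(\xi/|\xi|))\big),$$

and set this to zero where $\Phi(\xi/|\xi|)\notin\mathcal U$. The stated properties are immediate. □

We also need the polarization identity. For finite measures $F_1,\dots,F_l$ on $\mathbb R$, inclusion–exclusion gives

$$\sum_\pi F_{\pi(1)}\otimes\dots\otimes F_{\pi(l)}=\sum_{\emptyset\ne A\subset\{1,\dots,l\}}(-1)^{l-|A|}\Big(\sum_{j\in A}F_j\Big)^{\otimes l}. \tag{11}$$

We use it to write symmetric measures as signed mixtures of i.i.d. laws, as in the finite de Finetti theorem of Kerns and Székely (2006).

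**Lemma 3** *Let $z$ be rigid, $0<\alpha<2$, $c_0>0$ and $B\ge1$. Let $b$ have independent Laplace coordinates with scale $c_0B$. There are constants $c,C$, depending only on $z$, $\alpha$ and $c_0$, with the following property. Let $T\in\{1,2,4,\dots\}$ with $T\le B$. For each $\delta\in\mathbb R^l$ with $|\delta|\le c\min(1,T^{1-\alpha})$, there is a conditionally i.i.d. vector $\varepsilon^\delta$, independent of $b$, such that $P(|\varepsilon_j^\delta|>t)\le Ct^{-\alpha}$ and*

$$\chi^2\big(\mathcal L(\delta+zb+\varepsilon^\delta),\ \mathcal L(zb+\varepsilon^0)\big)\le C|\delta|^2T^{\alpha-2}. \tag{12}$$

*If $\alpha\le1$ and $|\delta|\le c$, one can instead choose $\varepsilon^\delta$, with the same tail bound, so that $Q_2^\top(\delta+\varepsilon^\delta)$ and $Q_2^\top\varepsilon^0$ have the same law.*

*Proof* Write $\hat\mu(\xi)=\int e^{\mathrm i\xi^\top y}\mu(dy)$.

*Step 1: a symmetric substitute for the shift.* Let $\Psi$ be the odd part of $\mathcal E(v\mapsto\delta^\top v)$. It is real, odd, symmetric, smooth away from zero, homogeneous of degree one, and linear in $\delta$. It equals $\delta^\top v$ on $V$.

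On the unit sphere of $\mathbb R^l$, the map $\xi\mapsto z^\top\xi$ is a submersion along its zero set $M$. Hadamard's lemma and a partition of unity on the sphere therefore give

$$\delta^\top\xi-\Psi(\xi)=\sum_{k=1}^q(z^\top\xi)_k\,\Psi_k(\xi). \tag{13}$$

Here the $\Psi_k$ are smooth away from zero and homogeneous of degree zero. Choosing them first for a basis of vectors $\delta$ makes them linear in $\delta$.

Let $\chi$ be a smooth radial function that equals one for $|\xi|\le1$ and zero for $|\xi|\ge2$. Define functions $\mu,K_0,\dots,K_q$ by

$$\hat\mu=-\mathrm i\Psi(\xi)\{\chi(\xi)-\chi(T\xi)\},\qquad \hat K_0=\mathrm i\,\delta^\top\xi\,\chi(T\xi),\qquad \hat K_k=\Psi_k(\xi)\{\chi(\xi)-\chi(T\xi)\}.$$

The function $\mu$ is real and symmetric, and it has integral zero.

Below, sums over $t$ run through powers of two, starting from one. We have $\chi(\xi)-\chi(T\xi)=\sum_{t<T}\{\chi(t\xi)-\chi(2t\xi)\}$. By homogeneity, each piece of $\mu$ and of $K_k$ is a dilation of a single Schwartz function that is linear in $\delta$. With $k_t(y)=t^{-l}(1+|y|/t)^{-l-3}$, this gives

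$$|\mu|\le C|\delta|\sum_{t<T}t^{-1}k_t,\qquad |K_0|\le C|\delta|\,T^{-1}k_T,\qquad |K_k|\le C|\delta|\sum_{t<T}k_t\quad(k\ge1). \tag{14}$$

Let $f(y)\propto(1+|y|^2)^{-(l+\alpha)/2}$ be a probability density. It is a scale mixture of i.i.d. normal laws. For $t\ge1$ we have $k_t\le Ct^\alpha f$ and $\int k_t=C$, so that

$$\int k_t^2/f\le Ct^\alpha. \tag{15}$$

If $\alpha>1$, (14) gives $|\mu|\le C|\delta|T^{\alpha-1}f$. If $\alpha\le1$, we use instead

$$\sum_{t\ge1}t^{-1}k_t(y)=\sum_{t\ge1}t^2(t+|y|)^{-l-3}\le C(1+|y|)^{-l-1}\le Cf(y). \tag{16}$$

In both cases $|\mu|\le f$ when $c$ is small.

*Step 2: the errors.* For $u\in\mathbb R^l$, let $U_{u,A}$ be the law of $l$ independent uniform draws from $(u_j)_{j\in A}$. Put $c_A=(-1)^{l-|A|}|A|^l/l!$. Applying (11) to point masses and using the symmetry of $\mu$, we get $\mu=\sum_Ac_A\int U_{u,A}\,\mu(u)\,du$. Define $\nu=\sum_A|c_A|\int U_{u,A}\,f(u)\,du$. For $0\le\theta\le1$,

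$$\nu+\theta\mu=\sum_A\int U_{u,A}\{|c_A|f(u)+\theta c_A\mu(u)\}\,du .$$

This is a nonnegative mixture of i.i.d. laws. It is bounded by $2\nu$ and has the same total mass as $\nu$.

Let $\varepsilon(\theta)$ be the sum of three independent vectors.

1. The first has i.i.d. coordinates with density proportional to $t^{-4}\sin^4\{t/(4\sqrt l)\}$. Its characteristic function $\phi$ vanishes for $|\xi|>1$.
2. The second has law $\Gamma=\sum_{k\ge0}2^{-k-1}f^{*k}$. Note that $f*\Gamma\le2\Gamma$.
3. The third is compound Poisson with intensity measure $\nu+\theta\mu$.

Mixtures of i.i.d. laws are closed under convolution and mixing, so $\varepsilon(\theta)$ is conditionally i.i.d. Each of its coordinates is a sum of a random number $N$ of terms with tails at most $Ct^{-\alpha}$, and $N$ has all moments. A union bound gives the tail bound $C\,E(N^{1+\alpha})\,t^{-\alpha}$. Put $\varepsilon^\delta=\varepsilon(1)$. For $\delta=0$ we have $\mu=0$, so $\varepsilon^0$ has the law of $\varepsilon(0)$.

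*Step 3: the divergence.* Let $\omega$ be the density of $b$, and let $h_\theta$ be the density of $\theta\delta+zb+\varepsilon(\theta)$. Then

$$\hat h_\theta(\xi)=\hat\omega(z^\top\xi)\,\phi(\xi)\,\hat\Gamma(\xi)\exp\big\{\hat\nu(\xi)-\hat\nu(0)+\theta\big(\mathrm i\,\delta^\top\xi+\hat\mu(\xi)\big)\big\}. \tag{17}$$

This function has compact support, so $h_\theta(y)$ is smooth in $\theta$. On its support $\chi(\xi)=1$, and (13) gives

$$\partial_\theta\hat h_\theta=\hat h_\theta\Big\{\hat K_0+\sum_{k=1}^q\mathrm i\,(z^\top\xi)_k\hat K_k\Big\}.$$

Multiplying $\hat\omega(z^\top\xi)$ by $\mathrm i(z^\top\xi)_k$ replaces $\omega$ by $-\partial_k\omega$, and $|\partial_k\omega|=\omega/(c_0B)$ almost everywhere. Therefore

$$|\partial_\theta h_\theta|\le K*h_\theta,\qquad K=|K_0|+(c_0B)^{-1}\sum_{k=1}^q|K_k| .$$

Since $T\le B$, (14) gives $K\le C|\delta|T^{-1}\sum_{t\le T}k_t$. By the bound $k_t\le Ct^\alpha f$, by (15) and by Minkowski's inequality,

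$$K\le C|\delta|T^{\alpha-1}f\le Cf,\qquad \int K^2/f\le C|\delta|^2T^{\alpha-2}.$$

The factor $\Gamma$ in (17) implies $f*h_\theta\le2h_\theta$. In particular $h_\theta>0$ and $|\partial_\theta\log h_\theta|\le C$, so that $h_\theta\le Ch_0$. By the Cauchy–Schwarz inequality,

$$(K*h_\theta)^2\le\{(K^2/f)*h_\theta\}\,(f*h_\theta)\le2h_\theta\,\{(K^2/f)*h_\theta\}.$$

Consequently,

$$\int\frac{(h_1-h_0)^2}{h_0}\le C\int_0^1\!\!\int\frac{(\partial_\theta h_\theta)^2}{h_\theta}\,dy\,d\theta\le C\int\frac{K^2}f ,$$

which proves (12).

*Step 4: the case $\alpha\le1$.* By (16), the series defining $\mu$ converges in $L^1$ as $T\to\infty$. Its limit satisfies $\hat\mu=-\mathrm i\Psi\chi$ and $|\mu|\le f$, so Step 2 applies to it. For $v\in V$ with $|v|\le1$ we have $\mathrm i\,\delta^\top v+\hat\mu(v)=0$, and for $|v|>1$ we have $\phi(v)=0$. Hence $\delta+\varepsilon^\delta$ and $\varepsilon^0$ have the same characteristic function on $V$. □

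*Proof of Theorem 3* Choose $c_0$, depending on $z$, so that the vector $b$ of Lemma 3 satisfies $P(|zb|_\infty\le B/2)\ge3/4$. Choose $\sigma\in(0,1]$ so that $\sigma\varepsilon^\delta$ satisfies (C3). Given $\beta_0$, put $\delta_i=x_i\beta_0/\sigma$. Independently for each cluster, take $b_i$ distributed as $\sigma b$ and $\varepsilon_i$ as $\sigma\varepsilon^{\delta_i}$. Then $y_i/\sigma$ is distributed as $\delta_i+zb+\varepsilon^{\delta_i}$. Condition (C4) holds when $|\beta_0|_1\le1/2$. Part (b) now follows from the last statement of Lemma 3.

For (a), let $T$ be the largest power of two not exceeding $\min\{B,(n/L)^{1/\alpha}\}$. Then $r_n\le2T^{1-\alpha/2}(L/n)^{1/2}$. If $\alpha>1$, we also have $r_n\le(L/n)^{1-1/\alpha}\le T^{1-\alpha}$. So for small $c$ and $\beta_0=ae_j$, every $\delta_i$ meets the requirement of Lemma 3. Let $P_j$ be the law of the data for $\beta_0=ae_j$, and $P_0$ the law for $\beta_0=0$. By (12) and independence, for small $c$,

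$$1+\chi^2(P_j,P_0)\le\exp(Cna^2T^{\alpha-2})\le e^L=2p. \tag{18}$$

Suppose there were disjoint events $E_0,\dots,E_p$ with $P_j(E_j)>3/4$ for all $j$. Then $\sum_{j\ge1}P_0(E_j)<1/4$. Two applications of the Cauchy–Schwarz inequality would give

$$\tfrac34p<\sum_{j=1}^pP_j(E_j)\le\sum_{j=1}^p\{2p\,P_0(E_j)\}^{1/2}\le p/\sqrt2 ,$$

which is false. For randomized rules, include the randomization in the data. □

*Proof of Corollary 1* Let $q<l<2q$. Part (b) follows from Lemma 1(a) and Theorem 3(a), since the $p+1$ parameter vectors have distinct supports and are at mutual distance at least $a$. For part (a), use version (A) of Theorem 2 if $B\le(n/L)^{1/\alpha}$. Otherwise $r_n=(L/n)^{1-1/\alpha}$, so $r_n<1$ forces $\alpha>1$, and version (H) applies. In both cases $r=r_n$, and $2e^{-4L}\le1/8$.

Let $l\ge2q$. By Lemma 1(b), the contrasts of version (P) satisfy $\sum_www^\top\succeq c\,Q_2Q_2^\top$, with $c>0$ depending on $z$. So (C2) holds for them, and Theorem 2 gives (a). For (b), take $b_i=0$, standard normal errors and $a=c(L/n)^{1/2}$. Then $1+\chi^2(P_j,P_0)\le\exp(nla^2)\le2p$, and the argument after (18) applies. □

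*Proof of Theorem 4* (a) Apply (11) to $l$ arbitrary probability densities. Exactness shows that the average of $\varphi(\pi y)$ over all permutations has integral $\gamma$ against every product density. This average therefore equals $\gamma$ almost everywhere. Hence $\int\varphi\mu=0$ for every symmetric integrable function $\mu$ with integral zero.

Let $F$ be a Schwartz function on $V$ whose Fourier transform has compact support in $V\setminus\{0\}$. Define $\mu$ by $\hat\mu=\mathcal E\hat F$. By Lemma 2, $\mu$ is a symmetric Schwartz function with integral zero, and its image under the orthogonal projection onto $V$ is $F$. By invariance, $\varphi(y)$ depends only on the projection of $y$. Thus

$$\int_V\varphi F=\int\varphi\mu=0 .$$

So the Fourier transform of $\varphi|_V$, as a tempered distribution, is supported at the origin. It follows that $\varphi|_V$ equals a polynomial almost everywhere. Being bounded, this polynomial is constant, and the constant is $\gamma$. The last sentence of (a) follows from Lemma 1(a).

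(b) Take a nonzero paired contrast $w\in V$ and put $\varphi(y)=\gamma\{1+\operatorname{sgn}(w^\top y)\}$. Under $\beta=0$, the variable $w^\top y=w^\top\varepsilon$ is symmetric.

(c) Take a unit vector $w\in V$ with $w^\top x>0$, define $\eta$ and $\eta'$ as in Sect. 2.1, and put

$$\varphi(y)=\gamma+\frac{\gamma}{2\tau}\{g(\eta^\top y)-g(\eta'^\top y)\}\in[0,2\gamma].$$

By (2), $\eta^\top y$ has the same law as $\eta'^\top y+\beta\,w^\top x$. Since $g$ is strictly increasing, $E\varphi=\gamma$ for $\beta=0$ and $E\varphi>\gamma$ for $\beta>0$. □
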